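\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand\egaldef{\stackrel{\mbox{\upshape\tiny def}}{=}}

\title{Product Form of Tandem Queues with Stochastic Service Rates by Splicing Probability Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Furtlehner, Lasgouttes and Samsonov showed that a ring of queues with stochastic service rates has a steady state of product form when each queue, taken alone, satisfies two partial balance conditions. We prove this theorem by an operation on probability flows. Take the stationary flow of independent queues, and splice the departures from each queue onto the arrivals at the next one. Splicing preserves balance, and its result is the flow of the ring. The argument uses no reversed process, does not write the balance equations of the ring, and never examines the internal dynamics of the queues. Only the first of the two conditions is invoked. The same operation gives the classical formula for the mean flux, and covers any routing for which the traffic equations hold.
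\end{abstract}

\section{Introduction}

The fundamental diagram of a traffic model relates the flux of vehicles to their density. On a ring it is accessible to computation when the model can be mapped onto a chain of queues whose steady state factorizes. To account for the difference between acceleration and braking, Furtlehner, Lasgouttes and Samsonov~\cite{FLS} introduced queues whose service rate is itself random, and which need not be reversible. Their Theorem~3.1 gives partial balance conditions under which a ring of such queues has a product form. Their large deviation analysis of the fundamental diagram rests on this form.

As they point out, the theorem adapts results of Kelly~\cite{Kel}, its hypothesis being quasi-reversibility. Several proofs of such results are available. Kelly guesses the time-reversed network and checks the guess, a method made systematic by Harrison~\cite{Har}. Walrand~\cite{Wal} argues probabilistically from the output properties of isolated queues. The shortest proofs we know are direct verifications, such as the local balance proof of Chao and Miyazawa~\cite{ChMi}; see also~\cite{HeTa01}, and~\cite{FoPlSt} for a tensor formulation. The proof in~\cite{FLS} is of this last kind. It expands the balance equation of the ring, regroups terms from neighbouring queues, factorizes each group, and applies both conditions.

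Here we obtain the balance of the ring from that of independent queues. If as much flow enters a vertex along one bundle of edges as leaves it along another, the two bundles can be joined so as to bypass the vertex, and balance is kept. The first partial balance condition says precisely that the departures from one queue and the arrivals at the next form two such bundles. Joining them produces the ring.

The theorem is not new, and neither are the ingredients. Viewing a steady state as a divergence-free flow is standard, and is used for particle systems in~\cite{DeGa}. Describing a transfer through the configuration of the clients who stay behind is familiar from~\cite{HeTa90,BoDi}. The comparison of a network with its isolated nodes underlies~\cite{Wal,CMST}. Bypassing a vertex is a weighted form of splitting off edges in a graph~\cite{Lov}. Our contribution is the proof obtained by combining them, which we have not seen elsewhere.

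Section~\ref{sec:model} sets up the queues and their flows. The theorem is stated and proved in Section~\ref{sec:prodform}, where the argument is also compared with earlier ones. Section~\ref{sec:more} draws two classical consequences from the same construction. An appendix, not needed for the theorem, rules out explosion of the ring when the isolated queues do not explode.

\section{Queues with stochastic service rates}\label{sec:model}

\subsection{Model definition}

There are $L\ge1$ queues, indexed by $i\in\mathbb{Z}/L\mathbb{Z}$. Queue $i$ has a countable state space $E_i$. A state $z$ determines a number of clients $n(z)\in\mathbb{N}$ and a finite service rate $\mu(z)\ge0$, which vanishes when $n(z)=0$. In~\cite{FLS} the state is the pair $(n,\mu)$ itself. Fix $\lambda>0$. The \emph{isolated} queue $i$ has three kinds of moves $z\to z'$:
\begin{itemize}
\item \emph{arrivals}, which raise $n$ by one, at rate $\lambda p_i^+(z,z')$;
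\item \emph{departures}, which lower $n$ by one, at rate $\mu(z)p_i^-(z,z')$;
\item \emph{internal moves}, which preserve $n$, at rate $q_i^0(z,z')$.
\end{itemize}
Here $p_i^+(z,\cdot)$ is a probability distribution, so is $p_i^-(z,\cdot)$ when $\mu(z)>0$, and $\sum_{z'}q_i^0(z,z')$ is finite.

The \emph{ring} is a process on $\Omega\egaldef\prod_iE_i$. It keeps the internal moves of each queue, and replaces arrivals and departures by \emph{transfers}. A transfer $x\to y$ consists of a departure $x\to w$ from queue $i$, followed instantly by an arrival $w\to y$ at queue $i+1$. Its rate is
\begin{equation}\label{eq:rate}
\mu(x_i)\,p_i^-(x_i,w_i)\,p_{i+1}^+(w_{i+1},y_{i+1}).
\end{equation}
The ring conserves the number of clients, so it stays in one of the sets
\[
\Omega_N\egaldef\Bigl\{x\in\Omega:\ \sum_i n(x_i)=N\Bigr\}.
\]

\subsection{Probability flows}

A \emph{flow} is a family of directed edges with nonnegative weights, loops and parallel edges being allowed. It is \emph{balanced} if at each vertex the total entering and leaving weights are finite and equal.

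The flow of a jump process under a measure $m$ has one edge for each move $x\to y$, with weight $m(x)$ times the rate of the move. This flow is balanced exactly when $m$ solves the global balance equations. As in the proof of~\cite{FLS}, a \emph{steady state} is a probability distribution solving these equations.

\section{Product form on the ring}\label{sec:prodform}

\subsection{The theorem and its proof}

\begin{theo}\label{theo:main}
For each $i$, let $\pi_i$ be a steady state of the isolated queue $i$ such that
\begin{equation}\label{eq:pb}
\sum_{z\in E_i}\pi_i(z)\,\mu(z)\,p_i^-(z,z')=\lambda\,\pi_i(z'),\qquad z'\in E_i.
\end{equation}
Put $\Pi(x)\egaldef\prod_i\pi_i(x_i)$ and $Z_N\egaldef\Pi(\Omega_N)$. Then, whenever $Z_N>0$,
\[
P_N(x)\egaldef\frac{1}{Z_N}\prod_i\pi_i(x_i),\qquad x\in\Omega_N,
\]
is a steady state of the ring with $N$ clients.
\end{theo}

\begin{proof}
Start from the flow under $\Pi$ of the $L$ isolated queues running independently. It is balanced, because the moves of any one queue, with the other coordinates held fixed, carry a multiple of the balanced flow of that queue.

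Fix $w\in\Omega$ and $i$. Consider the departures from queue $i$ that end at $w$, and the arrivals at queue $i+1$ that start at $w$:
\[
x\ \xrightarrow{\ \ d(x)\,=\,\Pi(x)\mu(x_i)p_i^-(x_i,w_i)\ \ }\ w\
\xrightarrow{\ \ a(y)\,=\,\lambda\Pi(w)p_{i+1}^+(w_{i+1},y_{i+1})\ \ }\ y.
\]
Both bundles have total weight $\lambda\Pi(w)$, the first by~(\ref{eq:pb}) and the second because $p_{i+1}^+$ is stochastic. \emph{Splice} them: delete both, and join each $x$ directly to each $y$ with weight $d(x)\,p_{i+1}^+(w_{i+1},y_{i+1})$. The new edges take $d(x)$ out of $x$ and bring $a(y)$ into $y$, as the old ones did, while $w$ loses $\lambda\Pi(w)$ on each side.

Do this for all pairs $(w,i)$ at once, each arrival or departure edge belonging to exactly one pair. Every vertex $w$ loses $L\lambda\Pi(w)$ on each side, so the flow remains balanced. By~(\ref{eq:rate}), it is now the flow of the ring under $\Pi$. Since none of its edges enters or leaves $\Omega_N$, we may restrict it to $\Omega_N$ and divide by $Z_N$.
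\end{proof}

This is the whole of Theorem~3.1 of~\cite{FLS}, with separate letters for the numbers of queues and of clients. The queues may differ from one another, and the rates may be unbounded. Equation~(\ref{eq:pb}) is the first condition of that theorem. The second one is the balance equation of the isolated queue with~(\ref{eq:pb}) subtracted, so omitting it gives an equivalent statement.

If each queue has finitely many states for each value of $n$, then $\Omega_N$ is finite and a steady state is automatically a stationary law. For infinite $\Omega_N$ one must also exclude explosion. This point is not addressed in~\cite{FLS}, and we record it for completeness.

\begin{prop}\label{prop:stat}
In the setting of Theorem~\ref{theo:main}, suppose that no isolated queue $i$ explodes when started from $\pi_i$. Then the ring started from $P_N$ does not explode, and has law $P_N$ at all times. If moreover the ring is irreducible on $\Omega_N$, then $P_N$ is its only stationary law there.
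\end{prop}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

\subsection{Relation to earlier proofs}

Like the earlier proofs, ours uses~(\ref{eq:pb}) to sum over the states that precede a departure. The saving lies in what surrounds this step.

Time reversal~\cite{Kel,Har} requires constructing a second network, and checking both its individual rates and its total exit rates. The probabilistic approach~\cite{Wal} requires an output theorem for the queues, and a further argument to handle feedback. A direct verification~\cite{ChMi,FLS} avoids these tools, but has to write the balance equation of the network and find a grouping in which the transfer, exit and internal terms cancel.

Splicing needs none of these steps. The only thing to check is that two bundles of edges have the same weight, and this is the hypothesis as it stands. Internal moves are never handled, since their edges are left in place. There is no division by $\pi_i$, so states of probability zero need no separate treatment. The construction also explains the result: the ring and the independent queues share the measure $\Pi$ because they carry the same flow, with some vertices bypassed.

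\section{Mean flux and general networks}\label{sec:more}

\subsection{Mean flux on the ring}

Let $N\ge1$ and $Z_N>0$, under the hypotheses of Theorem~\ref{theo:main}. The proof shows that, under $P_N$, the transfers from queue $i$ through a given $w\in\Omega_{N-1}$ have total weight $\lambda\Pi(w)/Z_N$. When $Z_{N-1}>0$, a client in transit therefore sees the other clients distributed according to $P_{N-1}$. This is the arrival theorem~\cite{LaRe,SeMi}. Summing over $w$ and $i$ gives the mean of the total flux $\Phi\egaldef\sum_i\mu(x_i)$:
\[
\E[\Phi]=L\lambda\,\frac{Z_{N-1}}{Z_N}.
\]

For example, a constant service rate $\mu>\lambda$ corresponds to the totally asymmetric exclusion process with $N$ particles on $N+L$ sites. With $\rho=\lambda/\mu$, we have $\pi_i(n)=(1-\rho)\rho^n$ and $Z_N=\binom{N+L-1}{N}(1-\rho)^L\rho^N$. The flux per site is then
\[
\frac{\E[\Phi]}{N+L}=\frac{\mu NL}{(N+L)(N+L-1)},
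\]
in agreement with Section~4.3 of~\cite{FLS}.

\subsection{Arbitrary routing}

Suppose now that a client leaving queue $i$ joins queue $j$ with probability $r_{ij}$, where $(r_{ij})$ is a stochastic matrix. The corresponding classical result~\cite{Kel} has the same proof.

\begin{prop}
Let $\lambda_i>0$ solve the traffic equations $\lambda_j=\sum_i\lambda_ir_{ij}$. Suppose that each $\pi_i$ is a steady state of the isolated queue $i$ fed at rate $\lambda_i$, and satisfies~(\ref{eq:pb}) with $\lambda=\lambda_i$. Then $P_N$ is a steady state of the closed network whenever $Z_N>0$.
\end{prop}
\begin{proof}
Start again from the balanced flow of the independent queues. At each $w$, delete all entering departures and all leaving arrivals. For a departure $x\to w$ from queue $i$, of weight $d_i(x)$, and an arrival $w\to y$ at queue $j$, insert an edge $x\to y$ of weight $d_i(x)\,r_{ij}\,p_j^+(w_j,y_j)$. The new edges take $d_i(x)$ out of $x$, and bring into $y$ the weight
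\[
\sum_i\lambda_i\Pi(w)\,r_{ij}\,p_j^+(w_j,y_j)=\lambda_j\Pi(w)\,p_j^+(w_j,y_j),
\]
as the old ones did. The vertex $w$ loses $\Pi(w)\sum_i\lambda_i$ on each side. The resulting flow is balanced and is that of the network under $\Pi$. Restrict it to $\Omega_N$ and normalize.
\end{proof}

\section{Conclusion and Perspectives}

Under the partial balance condition~(\ref{eq:pb}), the stationary flow of a ring of queues is obtained from that of independent queues by joining departures to arrivals. The product form, the mean flux and the extension to other routings can all be read from this operation. When~(\ref{eq:pb}) fails, the two bundles at some vertex have different weights and the argument stops. In particular it does not justify the approximate treatment of the acceleration/braking exclusion process in Section~5 of~\cite{FLS}. Whether the unmatched weight can be used to bound the error of that approximation is a question we leave open.

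\appendix
\section{Complement to Section~\ref{sec:prodform}: absence of explosion}\label{sec:app}

We prove Proposition~\ref{prop:stat}. Start the ring from $P_N$ and kill it at its explosion time, if there is one. Let $q(x,y)$ be the total rate of the moves from $x$ to $y$, counting loops as jumps, and let $q(x)\egaldef\sum_yq(x,y)$.

We begin with a standard bound. Let $m_k(t,y)$ be the probability of being at $y$ at time $t$ after fewer than $k$ jumps, so that $m_0=0$. Decomposing at the last jump gives
\[
m_{k+1}(t,y)=P_N(y)e^{-q(y)t}+\int_0^t\sum_xm_k(s,x)\,q(x,y)\,e^{-q(y)(t-s)}\,ds.
\]
By Theorem~\ref{theo:main}, $\sum_xP_N(x)q(x,y)=P_N(y)q(y)$. Induction then yields $m_k(t,y)\le P_N(y)$. Hence the law $m(t,\cdot)=\lim_km_k(t,\cdot)$ of the killed ring satisfies $m(t,\cdot)\le P_N$. In particular the ring only visits states with $P_N(x)>0$.

Summing~(\ref{eq:pb}) over $z'$ gives $\sum_z\pi_i(z)\mu(z)=\lambda$. The expected number of transfers up to time $t$ is therefore
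\[
\int_0^t\sum_xm(s,x)\sum_i\mu(x_i)\,ds\ \le\ \frac{tL\lambda}{Z_N}\ <\ \infty.
\]
So, almost surely, an explosion is preceded by only finitely many transfers.

Suppose that explosion has positive probability. By the strong Markov property at the successive transfer times, there is a state $x$ with $P_N(x)>0$ from which the ring explodes before any transfer with positive probability. Until the first transfer, the queues can be run independently, each making its internal moves and being stopped at its first service. Thus, for some $i$ and some finite $t$, queue $i$ started from $x_i$ has a positive probability of making infinitely many internal moves before time $t$ and before any service. An independent Poisson process of rate $\lambda$ has no point in $[0,t]$ with probability $e^{-\lambda t}>0$. The isolated queue $i$ therefore explodes from $x_i$ with positive probability. Since $\pi_i(x_i)>0$, this contradicts the assumption.

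Consequently $m(t,\cdot)$ has total mass one, and the inequality $m(t,\cdot)\le P_N$ is an equality. Finally, an irreducible non-explosive chain with a stationary law is positive recurrent, and its stationary law is unique~\cite[Section~3.5]{Nor}. \qed

\end{document}
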